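\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Entropy/Influence Conjecture for Positive Polynomial Threshold Functions and Subgraph Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedgut and Kalai conjectured that the spectral entropy of a Boolean function is at most a constant times its total influence, and Keller, Mossel and Schlank extended the conjecture to biased measures. We prove both statements, with a constant that depends only on the degree, for thresholds of polynomials with nonnegative coefficients and for solution sets of polynomial equations. This extends the recently settled case of linear threshold functions to every fixed degree and every bias. It covers all CNF and DNF formulas of bounded width, and the property that $G(n,p)$ contains at least $t$ copies of a fixed graph, for all $t$ and $p$. The proof rests on an equivalent local form of the conjecture, which concerns a single coordinate of the spectral sample.
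\end{abstract}

\section{Introduction}

\begin{definition}
For $0<p<1$, let $\mu_p$ be the product measure on $\{0,1\}^n$ under which each coordinate equals $1$ with probability $p$. Put
\[
\lambda=\min(p,1-p), \qquad \sigma=\sqrt{p(1-p)}, \qquad
u_S(x)=\prod_{j\in S}\frac{p-x_j}{\sigma}\quad (S\subset [n]).
\]
The functions $u_S$ are an orthonormal basis of $L^2(\mu_p)$, and the Fourier-Walsh coefficients of a function $f$ are $\hat f(S)=\E[fu_S]$.
\end{definition}

For a Boolean function $f:\{0,1\}^n\to\{-1,1\}$ the squared coefficients sum to $1$. The random set $\cS=\cS(f)$ with $\Pr[\cS=S]=\hat f(S)^2$ is called the \emph{spectral sample} of $f$.

\begin{definition}
The spectral entropy of a Boolean function $f$ is the Shannon entropy of its spectral sample,\footnote{Logarithms are natural unless a base is shown. The letter $C$ denotes universal constants, which may differ from line to line.}
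\[
\Ent_p(f)=H(\cS)=\sum_S \hat f(S)^2\log\frac{1}{\hat f(S)^2}.
\]
\end{definition}

\begin{definition}
A coordinate $j$ is pivotal at $x$ if $f(x)\neq f(x\oplus e_j)$, where $x\oplus e_j$ is $x$ with its $j$th bit flipped. The probability of this event is the influence $\Inf_j(f)$, and the total influence is $\Inf_p(f)=\sum_j \Inf_j(f)$.
\end{definition}

By Parseval's identity, influences are proportional to the marginals of the spectral sample:
\begin{equation}\label{Eq:Marginals}
\nu_j:=\Pr[j\in\cS]=4\sigma^2\Inf_j(f), \qquad \E|\cS|=4\sigma^2\Inf_p(f).
\end{equation}
Note that $2\lambda\le 4\sigma^2\le 4\lambda$. The following conjecture is due to Friedgut and Kalai~\cite{FK} for $p=1/2$, and to Keller, Mossel and Schlank~\cite{KMS} for general $p$.\footnote{In~\cite{KMS} the factor is written as $p\log(1/p)$. We write $\lambda$ so that the statement respects the symmetry between $p$ and $1-p$.}

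\begin{conjecture}\label{Conj:FEI}
Every Boolean function satisfies $\Ent_p(f)\le C\lambda\log(1/\lambda)\cdot\Inf_p(f)$.
\end{conjecture}

The conjecture arose from the study of thresholds of graph properties. It is shown in~\cite{KMS} that the uniform case implies the biased one, that the biased inequality holds when $p$ is polynomially small in $n$, and that it is tight for containing a clique at the critical probability. For $p=1/2$, Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS} proved that $\Ent_{1/2}(f)\le C\,\E[|\cS|\log(|\cS|+1)]$. This loses a factor of $\log n$ already for majority.

The conjecture itself is known for special classes, among them symmetric functions~\cite{OWZ} and read-once formulas~\cite{CKLS,OT}. Shmalo~\cite{Shmalo} recently proved it for linear threshold functions under the uniform measure, and for symmetric thresholds under all product measures. He also obtained the constant $O(\log m)$ for functions of $m$ halfspaces and $O(\log k)$ for read-$k$ unions of halfspaces. For read-$k$ DNF formulas, Correia obtained $O(\log\log k)$ (see~\cite[Section 1.4]{Gheorghiu}). For a property such as having at least $t$ triangles, where each variable occurs in many monomials, these results do not give a bounded constant.

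\medskip

We pass from linear forms to polynomials of any fixed degree.

\medskip

\noindent\textbf{Polynomial inequalities and equations.} Write $x_R=\prod_{j\in R}x_j$.

\begin{definition}
A Boolean function $g$ is a positive threshold function of degree $d$ if, possibly after negating some input coordinates, it has the form
\[
g(x)=1 \iff P(x)\ge t, \qquad\mbox{where } P(x)=\sum_{1\le|R|\le d}a_Rx_R \mbox{ and all } a_R\ge0 .
\]
\end{definition}

For $d=1$ these are exactly the linear threshold functions. Nothing is assumed about the sizes of the coefficients, the overlaps between monomials, or the threshold $t$. Our main result is the following.

\begin{theorem}\label{Thm:Main}
For all $d\ge1$, $n\ge 1$ and $0<p<1$, every positive threshold function $f$ of degree $d$ satisfies
\[
\Ent_p(f)\le Cd\cdot\lambda\log(1/\lambda)\cdot\Inf_p(f).
\]
More generally, the bound holds whenever $f^{-1}(1)=\{x: Q(x)=0,\ g(x)=b\}$, where $g$ is a positive threshold function of degree $d$, $b\in\{-1,1\}$, and $Q$ is a polynomial of degree at most $d$ with coefficients in an arbitrary abelian group.
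\end{theorem}

A system of equations is a single equation over a product group, so any number of equations is allowed. Taking $Q$ to be the number of violated clauses gives the conjecture for all CNF formulas of bounded width, however small their probability, and hence also for DNF formulas. For random graphs we obtain:

\begin{corollary}\label{Cor:Graphs}
Fix a graph $J$. For all $n$, $t$, $q$ and $p\le1/2$, each of the following properties of $G(n,p)$ satisfies $\Ent_p(f)\le C_J\cdot p\log(1/p)\Inf_p(f)$: having at least $t$ copies of $J$; having exactly $t$ copies; having $t$ copies modulo $q$; containing an induced copy of $J$. For $p\le1/4$ the bound is tight up to the constant $C_J$.
\end{corollary}

\noindent\textbf{The dependence on the degree.} For the uniform measure, the factor $d$ can be reduced considerably.

\begin{theorem}\label{Thm:Degree}
Every positive threshold function $f$ of degree $d$ satisfies
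\[
\Ent_{1/2}(f)\le C\log^2(d+1)\cdot\Inf_{1/2}(f).
\]
\end{theorem}

Every monotone function is a positive threshold function of some degree, as one sees by counting its satisfied minterms. Removing the dependence on $d$ altogether would therefore prove the conjecture for all monotone functions. We do not achieve this, and for thresholds of polynomials with coefficients of both signs we have only partial results.

Section~\ref{sec:local} reduces the conjecture to finding one coordinate whose presence in $\cS$ can be predicted from the rest of $\cS$. In Section~\ref{sec:main} we show that for the functions of Theorem~\ref{Thm:Main} the most influential coordinate has this property. Theorem~\ref{Thm:Degree} is proved in Section~\ref{sec:degree}, and signed coefficients are discussed in Section~\ref{sec:remarks}.

\section{A Local Form of the Entropy/Influence Conjecture}\label{sec:local}

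To allow for negated inputs, from now on each coordinate has its own bias $p_j\in\{p,1-p\}$, and $p_j$ replaces $p$ in the definition of $u_S$. We denote the measure by $\mu$ and the spectral entropy by $\Ent(f)$. The parameters $\lambda,\sigma$ and Equation~(\ref{Eq:Marginals}) are unaffected.

The subadditivity of entropy gives $\Ent(f)\le\sum_kH(\one_{\{k\in\cS\}})$, as observed in~\cite{KMS}. We consider the conditional entropies
\[
H_k(f)=H\big(\one_{\{k\in\cS\}}\ \big|\ \cS\setminus\{k\}\big),
\]
whose sum is a \emph{lower} bound on $\Ent(f)$. Nevertheless, it is enough to control one of them.

\begin{proposition}\label{Prop:Local}
Let $\mathcal F$ be a class of Boolean functions that is closed under fixing coordinates, and let $L\ge0$. Suppose that every nonconstant $f\in\mathcal F$ has a coordinate $k$ with
\begin{equation}\label{Eq:Local}
\nu_k>0 \qquad\mbox{and}\qquad H_k(f)\le L\nu_k .
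\end{equation}
Then $\Ent(f)\le(L+4\log(1/\lambda))\,\E|\cS|$ for all $f\in\mathcal F$. Conversely, a nonconstant function with $\Ent(f)\le L\,\E|\cS|$ has a coordinate satisfying~(\ref{Eq:Local}).
\end{proposition}

In particular, Conjecture~\ref{Conj:FEI} is equivalent to the assertion that every nonconstant Boolean function has a coordinate satisfying~(\ref{Eq:Local}) with $L=C\log(1/\lambda)$. The method of following the entropy while fixing one variable at a time is due to Han~\cite{Han}, and Gonz\'alez, MacManus and Pereyra~\cite{GMP} use a related one-step condition. Here we keep the conditioning on the rest of the spectral sample.

We use the logarithmic Sobolev inequality on the biased cube~\cite{DSC}: every real function $g$ satisfies
\begin{equation}\label{Eq:LSI}
\E[g^2\log g^2]-\E[g^2]\log\E[g^2]\le c_p\sum_S|S|\hat g(S)^2,
\qquad c_p=\frac{\log((1-\lambda)/\lambda)}{1-2\lambda},
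\end{equation}
with $c_{1/2}=2$. We have $c_p\le4\log(1/\lambda)$. This is immediate for $\lambda\le3/8$, and follows from $c_p\le1/\lambda$ otherwise.

\begin{lemma}\label{Lemma:Restrict}
Let $f$ be Boolean, let $B\subset[n]$, and let $f_y$ be obtained by fixing the coordinates in $B$ to a random value $y$. Then $\E_y\,\E|\cS(f_y)|=\E|\cS\setminus B|$, and
\[
H(\cS\setminus B)\le\E_y\,\Ent(f_y)+c_p\,\E|\cS\cap B|.
\]
\end{lemma}

\begin{proof}
For $T\subset[n]\setminus B$ put $g_T(y)=\widehat{f_y}(T)=\sum_{U\subset B}\hat f(T\cup U)u_U(y)$. Then $\E[g_T^2]=\Pr[\cS\setminus B=T]$, which gives the first assertion. By~(\ref{Eq:LSI}),
\begin{align*}
H(\cS\setminus B)-\E_y\,\Ent(f_y)
&=\sum_T\big(\E[g_T^2\log g_T^2]-\E[g_T^2]\log\E[g_T^2]\big)\\
&\le c_p\sum_T\sum_{U\subset B}|U|\hat f(T\cup U)^2=c_p\,\E|\cS\cap B|. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Local}]
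We use induction on $n$. Constant functions have entropy $0$. Otherwise, choose $k$ as in~(\ref{Eq:Local}). The chain rule, Lemma~\ref{Lemma:Restrict} with $B=\{k\}$, and the induction hypothesis give
\[
\Ent(f)=H_k(f)+H(\cS\setminus\{k\})\le(L+c_p)\nu_k+(L+c_p)\,\E|\cS\setminus\{k\}|=(L+c_p)\,\E|\cS|.
\]
For the converse, conditioning decreases entropy, so the chain rule gives $\sum_kH_k(f)\le\Ent(f)\le L\sum_k\nu_k$. Hence some $k$ with $\nu_k>0$ satisfies $H_k(f)\le L\nu_k$.
\end{proof}

We will verify~(\ref{Eq:Local}) using only the size of $\cS\setminus\{k\}$. Suppose there is a level $V$ that $\cS$ reaches with probability $O(\nu_k)$, but typically reaches when it contains $k$. Then a small sample is unlikely to contain $k$, and large samples are too rare to contribute much entropy. The next lemma makes this precise.

\begin{lemma}\label{Lemma:Predict}
Let $\nu_k>0$, and suppose that for some $V\ge1$ and $M\ge1$:
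\begin{enumerate}
\item[(i)] $\E\min(1,|\cS|/V)\le M\nu_k$;
\item[(ii)] $\Pr\big[\,|\cS\setminus\{k\}|\le K \bigm| k\in\cS\,\big]\le M\sqrt{K/V}$ for every integer $K\ge1$.
\end{enumerate}
Then $H_k(f)\le(3\log M+\log(1/\lambda)+5)\,\nu_k$.
\end{lemma}

\begin{proof}
Write $\mathcal T=\cS\setminus\{k\}$. Define $r(\emptyset)=\nu_k$, and $r(T)=M^{-1}\min(1,|T|/V)$ for $T\ne\emptyset$. Given $\mathcal T=T$, apply Gibbs' inequality with the reference distribution that gives the event $k\in\cS$ probability $r(T)/(1+r(T))$. This yields
\[
H_k(f)\le\E\log(1+r(\mathcal T))+\E\Big[\one_{\{k\in\cS\}}\log\frac1{r(\mathcal T)}\Big].
\]
By (i), the first term is at most $\E\, r(\mathcal T)\le2\nu_k$.

In the second term, consider first $\cS=\{k\}$. Since $|\hat f(\{k\})|\le2\sigma\Inf_k(f)$, we have $\hat f(\{k\})^2\le\nu_k\Inf_k(f)$. As $\nu_k\ge\lambda\Inf_k(f)$, this set contributes at most
\[
\nu_k\Inf_k(f)\log\frac1{\lambda\Inf_k(f)}\le\nu_k(1+\log(1/\lambda)).
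\]
The other sets contribute at most $\nu_k(\log M+\E[Y\mid k\in\cS])$, where $Y=\log^+(V/|\mathcal T|)$ if $\mathcal T\neq\emptyset$ and $Y=0$ otherwise. For $y>0$, the event $Y\ge y$ means that $1\le|\mathcal T|\le Ve^{-y}$. By (ii), its conditional probability is at most $Me^{-y/2}$. Thus
\[
\E[Y\mid k\in\cS]\le\int_0^\infty\min(1,Me^{-y/2})\,dy=2\log M+2 .
\]
Adding the contributions proves the lemma.
\end{proof}

\section{Entropy/Influence Conjecture for Polynomial Inequalities and Equations}\label{sec:main}

In this section we prove Theorem~\ref{Thm:Main}. We first treat a single inequality, then add equations, and finally turn to random graphs. Let $\rho>0$ be a lower bound on all the biases $p_j$, and put
\[
\eta=\rho^{d-1}/2 .
\]

\begin{proposition}\label{Prop:Threshold}
Let $P=\sum_{1\le|R|\le d}a_Rx_R$ with all $a_R\ge0$, and let $f(x)=1$ if and only if $P(x)\ge t$. If $f$ is nonconstant and $k$ is a coordinate of maximal influence, then
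\[
H_k(f)\le C\log\Big(\frac d{\lambda\eta}\Big)\,\nu_k .
\]
\end{proposition}

Denote by $x^{R\to1}$ the point $x$ with all coordinates in $R$ set to $1$, and define $x^{j\to0}$ and $x^{j\to1}$ similarly. For a real function $h$ let $\partial_jh(x)=h(x^{j\to1})-h(x^{j\to0})$. We have $\partial_ju_S=-\sigma^{-1}u_{S\setminus\{j\}}$ for $j\in S$ and $\partial_ju_S=0$ otherwise, so
\begin{equation}\label{Eq:Energy}
\sigma^2\sum_j\|\partial_jh\|_2^2=\sum_S|S|\hat h(S)^2 .
\end{equation}
The \emph{weight} of the coordinate $j$ is $w_j=\sum_{R\ni j}a_R$. Since the coefficients are nonnegative,
\begin{equation}\label{Eq:Weights}
0\le\partial_jP\le w_j \qquad\mbox{and}\qquad \E[\partial_jP]\ge2\eta w_j .
\end{equation}
Rescale $P$ and $t$ so that $\max_jw_j=1$, and set
\[
V=\sum_jw_j^2\ge1, \qquad \Inf^*=\max_j\Inf_j(f).
\]
The next two lemmas supply the two hypotheses of Lemma~\ref{Lemma:Predict}. The first must hold even when $f$ is nearly constant, so no additive error can be afforded.

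\begin{lemma}\label{Lemma:High}
$\E\min(1,|\cS|/V)\le18d\,\eta^{-3}\,\Inf^*$.
\end{lemma}

\begin{proof}
Choose $i$ with $w_i=1$, and put $P_0(x)=P(x^{i\to0})$ and $P_1(x)=P(x^{i\to1})$. Consider the set
\[
Z=\{x: P_0(x)>t-\eta \mbox{ and } P_1(x)<t\},
\]
which does not depend on $x_i$. We claim that
\begin{equation}\label{Eq:Z}
\mu(Z)\le(d-1)\Inf^*/\eta .
\end{equation}

Fix $R\ni i$ with $|R|\le d$, and suppose that $x\in Z$ but $x^{R\to1}\notin Z$. As $P_0$ is increasing, this forces $P(x^{R\to1})\ge t$, while $P(x^{i\to1})<t$. Set the coordinates of $R$ to $1$ in a fixed order, starting with $i$. Then some $j\in R\setminus\{i\}$ is pivotal at $x^{R_j\to1}$, where $R_j$ is the set of elements of $R$ that precede $j$. Since $|R_j|\le d-1$, for each $j$ this event has probability at most $\rho^{1-d}\Inf_j(f)\le\Inf^*/(2\eta)$. Therefore
\[
\E[\one_Z\cdot x_{R\setminus\{i\}}]\ge2\eta\Pr[x^{R\to1}\in Z]\ge2\eta\,\mu(Z)-(d-1)\Inf^*.
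\]
Multiply by $a_R$ and sum over $R\ni i$. As $w_i=1$, we get
\[
\E[\one_Z\cdot\partial_iP]\ge2\eta\,\mu(Z)-(d-1)\Inf^*.
\]
But $\partial_iP=P_1-P_0<\eta$ on $Z$, so the left hand side is at most $\eta\mu(Z)$. This proves~(\ref{Eq:Z}).

Now let $\phi(s)$ equal $-1$ for $s\le t-\eta$, equal $1$ for $s\ge t$, and be linear in between. Put $g=\phi(P_0)$. If $P_0(x)\ge t$ then $f(x)=g(x)=1$. If $P_1(x)<t$ and $x\notin Z$ then $f(x)=g(x)=-1$. At every other point, either $x\in Z$ or $i$ is pivotal. Hence
\[
\Pr[f\ne g]\le\mu(Z)+\Inf^*\le d\,\Inf^*/\eta, \qquad \|f-g\|_2^2\le4d\,\Inf^*/\eta .
\]
By~(\ref{Eq:Weights}), $|\partial_jg|\le2w_j/\eta$. Moreover, if $\partial_jg(x)\ne0$, then either $j$ is pivotal for $f$ at $x$, or $f\ne g$ at one of the points $x^{j\to0},x^{j\to1}$. It follows that
\[
\Pr[\partial_jg\ne0]\le\Inf^*+\lambda^{-1}\Pr[f\ne g]\le\frac{2d\,\Inf^*}{\lambda\eta}.
\]
Since $\sigma^2\le\lambda$, Equation~(\ref{Eq:Energy}) gives $\sum_S|S|\hat g(S)^2\le8dV\eta^{-3}\Inf^*$. Finally, using $\hat f^2\le2(\hat f-\hat g)^2+2\hat g^2$ and $\eta\le1/2$,
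\[
\E\min(1,|\cS|/V)\le2\|f-g\|_2^2+\frac2V\sum_S|S|\hat g(S)^2\le\frac{8d\,\Inf^*}{\eta}+\frac{16d\,\Inf^*}{\eta^3}\le\frac{18d\,\Inf^*}{\eta^3}. \qedhere
\]
\end{proof}

The second lemma says that a function of degree much lower than $V$ cannot concentrate near a level set of $P$. It replaces the noise sensitivity estimates for derivatives that are used in~\cite{OWZ,Shmalo}. Its proof is a discrete version of the positive commutator argument from spectral theory.

\begin{lemma}\label{Lemma:Slab}
Let $W=\{x:|P(x)-t|\le1\}$. Every real polynomial $h$ of degree at most $K$, where $K\ge1$, satisfies
\[
\E[h^2\one_W]\le\frac{6d}{\lambda\eta}\sqrt{\frac KV}\cdot\E[h^2].
\]
\end{lemma}

\begin{proof}
Assume that $\E[h^2]=1$. Let $D=\sum_jw_j\partial_j$, and let $G=\{x:DP(x)\ge\eta V\}$. We treat $W\cap G$ and $G^c$ separately.

By~(\ref{Eq:Energy}) and the Cauchy-Schwarz inequality, every $v$ of degree at most $m$ satisfies
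\begin{equation}\label{Eq:D}
\sum_jw_j\|\partial_jv\|_2\le\sigma^{-1}\sqrt{Vm}\,\|v\|_2 .
\end{equation}
Let $\psi$ be the truncation of $P-t$ to the interval $[-2,2]$. Then $\partial_j\psi\ge0$ everywhere. On $W$ we have $\partial_j\psi=\partial_jP$, because flipping a coordinate changes $P$ by at most $1$. Thus $D\psi\ge\eta V\one_{W\cap G}$. The product rule
\[
\partial_j(\psi h)(x)=h(x)\,\partial_j\psi(x)+\psi(x\oplus e_j)\,\partial_jh(x)
\]
gives
\[
\E[h^2D\psi]=\E[h\,D(\psi h)]-\sum_jw_j\,\E[h(x)\,\psi(x\oplus e_j)\,\partial_jh(x)].
\]
The operator $D$ lowers the Fourier level by exactly one, so in the first term $\psi h$ may be replaced by its projection onto the levels up to $K+1$. This projection has norm at most $2$. Applying~(\ref{Eq:D}) to both terms, and using $\sigma\ge\lambda$, we get
\begin{equation}\label{Eq:Good}
\E[h^2\one_{W\cap G}]\le\frac{2\sqrt{V(K+1)}+2\sqrt{VK}}{\sigma\eta V}\le\frac5{\lambda\eta}\sqrt{\frac KV}.
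\end{equation}

We turn to $G^c$. By~(\ref{Eq:Weights}), $\E[DP]\ge2\eta V$. For every coordinate $l$,
\[
0\le\partial_l(DP)\le\sum_{j\ne l}\ \sum_{R\supset\{j,l\}}a_R\le d\,w_l .
\]
McDiarmid's inequality~\cite{McDiarmid} states that a function with differences bounded by $c_l$ falls $s$ below its mean with probability at most $\exp(-2s^2/\sum_lc_l^2)$. Hence $\mu(G^c)\le e^{-2y}$, where $y=\eta^2V/d^2$. By hypercontractivity~\cite[Theorem 10.21]{ODonnell}, $\E[h^4]\le(9/\lambda)^K$, and this is at most $\exp(K/\lambda^2)$. So by the Cauchy-Schwarz inequality,
\[
\E[h^2\one_{G^c}]\le\exp\Big(\frac K{2\lambda^2}-y\Big).
\]
If $K\le\lambda^2y$, the right hand side is at most $e^{-y/2}\le y^{-1/2}$. If $K>\lambda^2y$, we use the trivial bound $1$ instead. In both cases,
\[
\E[h^2\one_{G^c}]\le\sqrt{\frac K{\lambda^2y}}=\frac d{\lambda\eta}\sqrt{\frac KV}.
\]
Together with~(\ref{Eq:Good}), this proves the lemma.
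\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Threshold}]
We apply Lemma~\ref{Lemma:Predict} with $M=9d/(\lambda\eta^3)$. By the choice of $k$ we have $\nu_k=4\sigma^2\Inf^*\ge2\lambda\Inf^*$, so (i) follows from Lemma~\ref{Lemma:High}.

For (ii), let $v=\partial_kf$. Conditionally on $k\in\cS$, the set $\cS\setminus\{k\}$ equals $T$ with probability $\hat v(T)^2/\|v\|_2^2$. If $v(x)\ne0$ then $P(x^{k\to0})<t\le P(x^{k\to1})$, and since $w_k\le1$, the function $v$ is supported on $W$. Let $h$ be the projection of $v$ onto the levels up to $K$. By Lemma~\ref{Lemma:Slab},
\[
\|h\|_2^4=\E[vh]^2\le\|v\|_2^2\,\E[h^2\one_W]\le M\sqrt{K/V}\,\|v\|_2^2\,\|h\|_2^2 .
\]
Thus $\|h\|_2^2/\|v\|_2^2\le M\sqrt{K/V}$, which is (ii).
\end{proof}

Equations are simpler to handle. We use the maximal monomial argument of Nisan and Szegedy~\cite{NS}.

\begin{lemma}\label{Lemma:Equations}
Let $f$ be a nonconstant Boolean function, and suppose that $A=f^{-1}(1)$ lies in the zero set of $Q=\sum_{|R|\le d}c_Rx_R$, where the $c_R$ belong to an abelian group and are not all zero. Then a coordinate $k$ of maximal influence satisfies $H_k(f)\le Cd\log(1/\lambda)\,\nu_k$.
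\end{lemma}

\begin{proof}
Let $R$ be maximal under inclusion subject to $c_R\ne0$. It is nonempty, since $A$ is nonempty. On any subcube whose set of free coordinates is $R$, the alternating sum of $Q$ equals $\pm c_R$. So no such subcube is contained in $A$, and each one that meets $A$ contains a point at which some $j\in R$ is pivotal. For a given $j\in R$, the subcubes containing such a point have total measure at most $\lambda^{1-d}\Inf_j(f)$. Therefore $\mu(A)\le d\lambda^{1-d}\Inf_k(f)$, and
\[
\Pr[\cS\ne\emptyset]=4\mu(A)(1-\mu(A))\le2d\lambda^{-d}\nu_k .
\]
Now apply Lemma~\ref{Lemma:Predict} with $V=1$ and $M=2d\lambda^{-d}$. Condition (ii) holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Negate inputs so that $g$ is the threshold of a polynomial with nonnegative coefficients. This does not increase the degree of $Q$. The functions $f$ of the resulting form constitute a class closed under fixing coordinates. Let $f$ be a nonconstant member of this class.

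If some coefficient of $Q$ is nonzero, Lemma~\ref{Lemma:Equations} applies. Otherwise $f=\pm g$, and Proposition~\ref{Prop:Threshold} applies with $\rho=\lambda$, for which $d/(\lambda\eta)=2d\lambda^{-d}\le\lambda^{-2d}$. In both cases~(\ref{Eq:Local}) holds with $L=Cd\log(1/\lambda)$. The theorem follows from Proposition~\ref{Prop:Local} and Equation~(\ref{Eq:Marginals}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Graphs}]
Let $J$ have $v$ vertices and $e$ edges. As a function of the edge indicators, the number of copies of $J$ is a polynomial of degree $e$ with nonnegative integer coefficients. The number of induced copies is an integer polynomial of degree at most $\binom v2$. So the first property is a positive threshold function, and each of the others, or its complement, is given by one equation over $\mathbb Z$ or $\mathbb Z/q\mathbb Z$. Theorem~\ref{Thm:Main} gives the upper bound.

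For tightness, every Boolean function satisfies $|\hat f(S)|\le\E|u_S|=(2\sigma)^{|S|}$. Hence
\[
\Ent_p(f)\ge4\sigma^2\log\frac1{4\sigma^2}\cdot\Inf_p(f),
\]
and for $p\le1/4$ the factor in front of $\Inf_p(f)$ is at least a constant times $p\log(1/p)$. (See~\cite{Chang} for finer lower bounds on the biased cube.)
\end{proof}

\section{Threshold Functions of High Degree}\label{sec:degree}

The factor $d$ in Theorem~\ref{Thm:Main} comes from $\log(1/\eta)$, that is, from monomials being exponentially unlikely. They are not unlikely when the bias is $1-O(1/d)$. To prove Theorem~\ref{Thm:Degree}, we write each uniform bit as a product of $d$ bits with such a bias, and use the following consequence of Lemma~\ref{Lemma:Restrict}. Recursive splitting of the coordinates goes back to Bourgain and Kalai~\cite{BK} and is central in~\cite{KKLMS}.

\begin{lemma}\label{Lemma:Blocks}
Partition the coordinates of a Boolean function $f$ into $m$ blocks. Let $f_b$ be obtained by fixing all coordinates outside the $b$th block at random. Then $\sum_b\E|\cS(f_b)|=\E|\cS(f)|$, and
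\[
\Ent(f)\le\sum_{b=1}^m\E\,\Ent(f_b)+c_p\lceil\log_2m\rceil\,\E|\cS(f)|,
\]
where the expectations include the random restrictions.
\end{lemma}

\begin{proof}
The identity follows from Lemma~\ref{Lemma:Restrict}. The inequality is trivial for $m=1$. For $m\ge2$, write $[n]=A\cup B$, where $A$ and $B$ are disjoint and each is a union of at most $\lceil m/2\rceil$ blocks. Then $\Ent(f)\le H(\cS\setminus B)+H(\cS\setminus A)$. By Lemma~\ref{Lemma:Restrict}, this is at most $c_p\E|\cS|$ plus the expected entropies of the random restrictions of $f$ to $A$ and to $B$. Apply the induction hypothesis to these restrictions. The expected sizes of their spectral samples add up to $\E|\cS|$, so the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Degree}]
Since the measure is uniform, we may assume that no inputs are negated. Let $q=2^{-1/d}$, and let $z=(z_{b,j})_{b\le d,\,j\le n}$ have distribution $\mu_q$. The bits $x_j(z)=\prod_bz_{b,j}$ are independent and uniform. Define $F(z)=f(x(z))$.

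We compare $F$ with $f$ as in the reduction of~\cite[Section 2]{KMS}. We have
\[
F(z)=\sum_S\hat f(S)\prod_{j\in S}(1-2x_j(z)).
\]
The $j$th factor depends only on the variables $z_{1,j},\dots,z_{d,j}$, and it has mean $0$ and norm $1$. Consequently, the set of indices $j$ for which $\cS(F)$ contains one of these variables is distributed as $\cS(f)$. Thus
\[
\Ent_{1/2}(f)\le\Ent_q(F).
\]
The influence of $z_{b,j}$ on $F$ is $q^{d-1}\Inf_j(f)$. Since $q^d=1/2$ and $1-q\le1/d$,
\[
\E|\cS(F)|=4q(1-q)\cdot dq^{d-1}\,\Inf_{1/2}(f)\le2\,\Inf_{1/2}(f).
\]

Now group the variables $z_{b,j}$ into $d$ blocks according to $b$. Once all blocks except the $b$th are fixed, each $x_j$ equals either $0$ or $z_{b,j}$. So $F_b$ is the threshold of a polynomial of degree at most $d$ with nonnegative coefficients. For the measure $\mu_q$ we may take $\rho=q$, and then
\[
\eta\ge1/4, \qquad \lambda=1-q\ge1/(2d), \qquad c_q\le4\log(2d).
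\]
Propositions~\ref{Prop:Threshold} and~\ref{Prop:Local} give $\Ent_q(F_b)\le C\log(d+1)\,\E|\cS(F_b)|$ for every such restriction. By Lemma~\ref{Lemma:Blocks}, $\Ent_q(F)\le C\log^2(d+1)\,\E|\cS(F)|$, and the theorem follows.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

Both Lemma~\ref{Lemma:High} and Lemma~\ref{Lemma:Slab} use the signs of the coefficients. We end with two results that do not. Here $P$ is an arbitrary real multilinear polynomial of degree at most $d$, and $f_t(x)=1$ if and only if $P(x)\ge t$.

\medskip

\noindent\textbf{Polynomials that are linear in each block.} Suppose that the coordinates can be partitioned into $m$ blocks so that no monomial of $P$ contains two variables from one block. A $d$-linear form is an example, with $m=d$. Every restriction of $f_t$ to one block is then a linear threshold function. Lemma~\ref{Lemma:Blocks} and the case $d=1$ of Theorem~\ref{Thm:Main} give, for every $t$ and $p$,
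\[
\Ent_p(f_t)\le C\log(m+1)\cdot\lambda\log(1/\lambda)\cdot\Inf_p(f_t).
\]

\medskip

\noindent\textbf{Averaging over the threshold.} With no assumption on $P$, the conjectured inequality holds on average over $t$.

\begin{claim}
$\displaystyle\int_{\mathbb R}\Ent_{1/2}(f_t)\,dt\le Cd\int_{\mathbb R}\Inf_{1/2}(f_t)\,dt$.
\end{claim}

\begin{proof}
Let $s_j=\E|\partial_jP|=\int\Inf_j(f_t)\,dt$. We may discard the coordinates with $s_j=0$ and rescale so that $\sum_js_j=1$. For each integer $m\ge0$ put $r_{j,m}=\min(1,4^ms_j^2)$, and define a probability distribution by
\[
\kappa(S)=\sum_{m\ge0}2^{-m-1}\,\frac{\prod_{j\in S}r_{j,m}}{\prod_j(1+r_{j,m})}.
\]
By the edge isoperimetric inequality, the indicator of $\cS(f_t)\ne\emptyset$ has entropy at most $C\,\Inf_{1/2}(f_t)$ (see~\cite{OWZ}). By Gibbs' inequality it is therefore enough to show that
\begin{equation}\label{Eq:Goal}
\sum_{S\ne\emptyset}\log\frac1{\kappa(S)}\int\hat f_t(S)^2\,dt\le Cd .
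\end{equation}

Let $\cS_\theta$ be the spectral sample of the unimodular function $e^{i\theta P}$. Then $\Pr[j\in\cS_\theta]\le\E\min(1,\theta^2(\partial_jP)^2)$. For $S\ne\emptyset$, the function $t\mapsto\hat f_t(S)$ has compact support and Fourier transform $(2/i\theta)\,\E[e^{i\theta P}u_S]$. By Plancherel's theorem,
\[
\int\hat f_t(S)^2\,dt=\frac4\pi\int_0^\infty\Pr[\cS_\theta=S]\,\frac{d\theta}{\theta^2}.
\]
Given $\theta$, let $m$ be the least nonnegative integer with $2^m\ge\theta$. Then
\[
\log\frac1{\kappa(S)}\le\Big((m+1)\log2+\sum_jr_{j,m}\Big)+2\sum_{j\in S}\log^+\frac1{\theta s_j}.
\]

We use the identity $\int_0^\infty\min(1,\theta^2a^2)\theta^{-2}d\theta=2|a|$. It gives $\int_0^\infty\Pr[\cS_\theta\ne\emptyset]\theta^{-2}d\theta\le2$. The expression in large parentheses is at most $2$ for $\theta\le1$, and at most $\log(4\theta)+\sum_j\min(1,4\theta^2s_j^2)$ for $\theta>1$. Hence it contributes at most $C$ to~(\ref{Eq:Goal}).

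For the remaining sum, a change of variables shows that
\[
\int_0^\infty\min(1,\theta^2a^2)\log^+\frac1{\theta s_j}\,\frac{d\theta}{\theta^2}\le|a|\Big(1+2\log^+\frac{|a|}{s_j}\Big).
\]
Substitute $a=\partial_jP(x)$ and average over $x$. A polynomial of degree at most $d-1$ satisfies $\|\cdot\|_2\le e^{d-1}\|\cdot\|_1$ \cite[Theorem 9.22]{ODonnell}, so by Jensen's inequality,
\[
\E\Big[|\partial_jP|\log^+\frac{|\partial_jP|}{s_j}\Big]\le s_j\log\Big(1+\frac{\|\partial_jP\|_2^2}{s_j^2}\Big)\le2d\,s_j .
\]
Summing over $j$ proves~(\ref{Eq:Goal}).
\end{proof}

The claim says little about thresholds far in the tails of $P$, which Theorem~\ref{Thm:Main} does cover when the coefficients are nonnegative. We leave open the following case of Conjecture~\ref{Conj:FEI}.

\begin{conjecture}
For every $d$ there is a constant $C_d$ such that $\Ent_{1/2}(f_t)\le C_d\,\Inf_{1/2}(f_t)$ for every real polynomial $P$ of degree at most $d$ and every $t$.
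\end{conjecture}

\end{document}
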